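\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\spmst}{\mbox{\normalfont\texttt{MST-Sp}}}
\newcommand{\minsp}{\mbox{\normalfont\texttt{Min-Sp}}}
\newcommand{\singlelink}{\texttt{single-linkage}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}

\title{A Short Analysis of MST Spacing for Clustering\\ with Minimum Size Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to measure how well a clustering separates its groups is the weight of
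a minimum spanning tree on them. Laber and Murtinho proved that this weight can
be maximized within a factor $H_{k-1}=\Theta(\log k)$ when each of the $k$ groups
must have at least $L$ points, provided that the size requirement is relaxed.

We give a short proof of their theorem, for the same algorithm and with the same
constants, that uses no structural property of minimum spanning trees. It rests on
two observations about arbitrary spanning trees. The same observations show that
a greedy splitting rule attains one third of the optimum for every $k$, with no
further relaxation of the sizes and no scheduling subroutine.
\end{abstract}

\section{Introduction}

A good clustering should keep its groups far apart. Pursued alone, this goal
rewards turning outliers into groups of their own, so it is natural to require
that each of the $k$ groups contain at least $L$ of the $n$ points. Laber and
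Murtinho \cite{LM} studied two criteria under this requirement: the smallest
distance between two groups (\minsp) and the weight of a minimum spanning tree
(MST) on the groups (\spmst).

Let $\rho=\min\{n/(kL),2\}$ and $H_m=\sum_{i=1}^m 1/i$. Their main result
\cite[Theorem 4.6]{LM} says that the algorithm \texttt{Constrained-MaxMST}
returns $k$ groups, each with at least $\lfloor(1-\epsilon)\rho L/2\rfloor$
points, whose \spmst{} is at least $1/H_{k-1}$ times the best possible with
$k$ groups of at least $L$ points.

\medskip
\noindent{\bf Our Results.}
We give a simpler proof of this result (Theorem \ref{thm:main}). The original
proof follows individual MST edges. It sorts the edges of the MST of an optimal
solution and compares them with the spacings of some coarse clusterings
\cite[Lemma 4.4]{LM}. Its longest step then uses the cut and cycle properties to
show that each MST edge of a coarse clustering survives when the groups are split
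\cite[Lemma 4.5]{LM}.

We never determine whether an edge belongs to an MST. To bound the optimum from
above, we exhibit \emph{one} cheap spanning tree (Lemma \ref{lem:upper}). To
bound the output from below, we count long edges in \emph{every} spanning tree
(Lemma \ref{lem:lower}). Each takes a few lines, and the cut property, the cycle
property and the correspondence between the edges of two trees all disappear.
Equal distances need no special care. The proof is complete at the end of
Section \ref{sec:mst} and assumes no lemma of \cite{LM}.

The same two lemmas yield more. In Section \ref{sec:greedy}, which the proof above
does not need, we show that a greedy algorithm attains one third of the optimum
with groups of at least $\lfloor\rho L/2\rfloor$ points. The existence of a constant
factor was left open in \cite[Section 6]{LM}, and this settles it under the size
relaxation used there. For $k\ge12$, the greedy algorithm meets both guarantees
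of their theorem without a scheduling subroutine or a harmonic sum.

\medskip
\noindent{\bf Related Work.}
The closest work is \cite{LM}, which contains the only earlier proof of the
theorem that we know. The algorithms of Sections \ref{sec:minsp} and \ref{sec:mst}
and the use of a harmonic sum are due to its authors. Our Lemma \ref{lem:minsp} is
their Theorem 4.1; we use their idea, but argue directly instead of by
contradiction. The inequality of Lemma \ref{lem:upper} is implicit in the proof
of their Lemma 4.4. We obtain it by growing a forest in the manner of Kruskal's
algorithm \cite[Chapter 4]{KT}, without appealing to that algorithm's optimality.

Top-down splitting with a restriction on group sizes is a known heuristic. Laszlo
and Mukherjee \cite{LaMu} and Gagolewski \cite{Gag} implement it by deleting edges
of a spanning tree on the points. Our greedy rule instead considers all
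bipartitions of a group, so it can gather scattered points into a new group. The
running totals in its analysis are borrowed from the next-fit rule for bin
covering \cite{AJKL}.

\section{Preliminaries}

The input is a set $\X$ of $n$ points, a symmetric non-negative function $\dist$
on pairs of points, and integers $k\ge2$ and $1\le L\le n/k$. An
\emph{$\ell$-clustering} is a partition of $\X$ into $\ell$ non-empty groups. It
is an \emph{$(\ell,L)$-clustering} if each group has at least $L$ points.

The \emph{spacing} of two disjoint sets is the least distance from a point of one
to a point of the other. For a clustering $\C$ with at least two groups, let
$G_\C$ be the complete graph on its groups, with spacings as weights. Then
$\minsp(\C)$ is the least weight of an edge of $G_\C$, and $\spmst(\C)$ is the
least weight of a spanning tree of $G_\C$. We say that $\C$ \emph{refines} $\B$ if
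each group of $\C$ lies inside a group of $\B$. In this case
$\minsp(\B)\ge\minsp(\C)$, since points separated by $\B$ are separated by $\C$.

Let $\OPT$ be the largest \spmst{} of a $(k,L)$-clustering, and let
\[
 d_\ell:=\max\{\minsp(\D): \D \text{ is an $(\ell,L)$-clustering}\},
 \qquad \ell=2,\dots,k.
\]
An algorithm is a \emph{$(\beta,\gamma)$-approximation} if it always returns a
$(k,\lfloor\beta L\rfloor)$-clustering with \spmst{} at least $\gamma\cdot\OPT$.

\medskip
\noindent{\bf Single-Linkage.}
Beginning with singletons, \singlelink{} repeatedly merges two groups of least
spacing, breaking ties in any fixed way. We write $\PP_t$ for its clustering after
$t$ merges.

\section{Bounding \spmst{} through \minsp}

The first lemma bounds the optimum. The second will bound the output of the
algorithms.

\begin{lemma}\label{lem:upper}
$\OPT\le d_2+\dots+d_k$.
\end{lemma}
\begin{proof}
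Let $\C$ be a $(k,L)$-clustering. Grow a spanning forest of $G_\C$, starting with
no edges. When the forest has $\ell\ge2$ components, they define an
$(\ell,L)$-clustering, so some edge of weight at most $d_\ell$ joins two of them.
Add this edge. We end with a spanning tree of weight at most $d_k+\dots+d_2$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\C$ refines an $\ell$-clustering $\B$, where $\ell\ge2$, then every spanning
tree of $G_\C$ has at least $\ell-1$ edges of weight at least $\minsp(\B)$.
\end{lemma}
\begin{proof}
The tree connects the $\ell$ groups of $\B$, so at least $\ell-1$ of its edges run
between different groups of $\B$. Each such edge weighs at least $\minsp(\B)$.
\end{proof}

\section{Enforcing a minimum group size}

Fix $0\le\epsilon<1$. The algorithms of \cite{LM} call a routine
\texttt{MaxMinSched}$(\PP,\ell,\epsilon)$, which merges the groups of a clustering
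$\PP$ into $\ell$ groups so that the smallest size is at least $1-\epsilon$ times
the best possible. This is max-min scheduling on $\ell$ identical machines, with
the group sizes as processing times. For fixed $\epsilon>0$ it can be done in
polynomial time \cite{Woe}, a fact that matters only for the running time.

\subsection{The guarantee for \minsp}\label{sec:minsp}

For $2\le\ell\le k$, the procedure \texttt{AlgoMinSp}$(\ell)$ of
\cite[Algorithm 1]{LM} computes \texttt{MaxMinSched}$(\PP_t,\ell,\epsilon)$ for
$t=n-\ell,\dots,1,0$, in this order. It returns the first result in which all
groups have at least $(1-\epsilon)L$ points.

\begin{lemma}\label{lem:minsp}
\texttt{AlgoMinSp}$(\ell)$ returns a clustering, and its \minsp{} is at least $d_\ell$.
\end{lemma}
\begin{proof}
Let $\D$ be an $(\ell,L)$-clustering with $\minsp(\D)=d_\ell$. Run \singlelink{}
as long as some two groups have spacing below $d_\ell$, and let $\PP_t$ be the
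result. None of these merges joins different groups of $\D$, so $\PP_t$ refines
$\D$. Hence $t\le n-\ell$, and all groups of
\texttt{MaxMinSched}$(\PP_t,\ell,\epsilon)$ have at least $(1-\epsilon)L$ points.
The procedure therefore stops at some $t'\ge t$. Thus $\PP_t$ refines the output,
whose \minsp{} is then at least $\minsp(\PP_t)\ge d_\ell$.
\end{proof}

\subsection{The guarantee for \spmst}\label{sec:mst}

Let
\[
 \sigma:=\max\Bigl\{1,\frac{(1-\epsilon)\rho L}{2}\Bigr\}
 \qquad\text{and}\qquad q(A):=\bigl\lfloor |A|/\sigma\bigr\rfloor .
\]
Algorithm \ref{alg:lm} restates \cite[Algorithm 2]{LM}. The maximum with $1$ only
makes explicit that a group is never cut into more parts than it has points.

\begin{algorithm}[H]
\caption{\texttt{Constrained-MaxMST} (Laber and Murtinho)}\label{alg:lm}
\begin{algorithmic}[1]
\FOR{$\ell=2,\dots,k$}
  \STATE $\A'_\ell\gets$ \texttt{AlgoMinSp}$(\ell)$; \quad $\A_\ell\gets\A'_\ell$
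  \FOR{each $A\in\A'_\ell$, largest first}
    \STATE In $\A_\ell$, cut $A$ into $\min\{q(A),\,k-|\A_\ell|+1\}$ parts whose
    sizes differ by at most one
  \ENDFOR
\ENDFOR
\STATE {\bf Return} a clustering of largest \spmst{} among $\A_2,\dots,\A_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem 4.6]{LM}}]\label{thm:main}
Algorithm \ref{alg:lm} is a
$\bigl(\frac{(1-\epsilon)\rho}{2},\frac1{H_{k-1}}\bigr)$-approximation.
\end{theorem}
\begin{proof}
We first check the sizes. As $\rho\le2$, each $A\in\A'_\ell$ has at least $\sigma$
points. So $q(A)\ge1$, and each part of $A$ has at least
$\lfloor|A|/q(A)\rfloor\ge\lfloor\sigma\rfloor$ points. The inner loop ends with
$\min\{k,\sum_A q(A)\}$ groups. If $\sigma=1$, the sum is $n\ge k$. Otherwise
$\sigma\le n/(2k)$, and since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the sum is at
least $n/(2\sigma)\ge k$. Thus each $\A_\ell$ is a
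$(k,\lfloor\sigma\rfloor)$-clustering.

Let $V$ be the \spmst{} of the output. Since $\A_\ell$ refines $\A'_\ell$, Lemmas
\ref{lem:lower} and \ref{lem:minsp} give $V\ge\spmst(\A_\ell)\ge(\ell-1)d_\ell$
for every $\ell$. By Lemma \ref{lem:upper},
\[
 \OPT\le\sum_{\ell=2}^k d_\ell\le\sum_{\ell=2}^k\frac{V}{\ell-1}=H_{k-1}V. \qedhere
\]
\end{proof}

\subsection{A constant factor without scheduling}\label{sec:greedy}

The factor $H_{k-1}$ arises because Lemma \ref{lem:lower} is applied only once to
each candidate. With nested clusterings, we can apply it at every level to the
same tree. Let $s:=\lfloor(\rho L+1)/2\rfloor$, so that
\[
 1\le s\le L,\qquad s\ge\lfloor\rho L/2\rfloor,\qquad n\ge k(2s-1).
\]
A \emph{split} divides one group into two parts with at least $s$ points each.
Its spacing is the spacing of the two parts.

\begin{algorithm}[H]
\caption{\texttt{Greedy-Split}}\label{alg:greedy}
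\begin{algorithmic}[1]
\STATE $\B_1\gets\{\X\}$
\FOR{$j=1,\dots,k-1$}
  \STATE Obtain $\B_{j+1}$ from $\B_j$ by a split of largest spacing, over all groups
\ENDFOR
\STATE {\bf Return} $\B_k$
\end{algorithmic}
\end{algorithm}

A split always exists, because for $j<k$ the largest group of $\B_j$ has more than
$n/k\ge2s-1$ points. The best one can be found in polynomial time. Given a group
$B$ and one of the $O(n^2)$ distances $\tau$, link the points of $B$ that are
closer than $\tau$. Then $B$ has a split of spacing at least $\tau$ exactly when
some union of connected components has size in $[s,|B|-s]$. This is a subset-sum
problem with total at most $n$, which the usual dynamic program solves in $O(n^2)$
time.

\begin{lemma}\label{lem:split}
If $3j-1\le k$, then the $j$-th split has spacing at least $d_{3j-1}$.
\end{lemma}
\begin{proof}
Let $\D=(D_1,\dots,D_{3j-1})$ be a $(3j-1,L)$-clustering with
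$\minsp(\D)=d_{3j-1}$. Call the sets $B\cap D_1,\dots,B\cap D_{3j-1}$ the
\emph{pieces} of a group $B\in\B_j$. A split that keeps every piece whole has
spacing at least $d_{3j-1}$. Suppose that there is no such split.

In each $B$, add up the sizes of the pieces in order, and call \emph{central} the
piece at which the total first reaches $s$. At most $s-1$ points precede this
piece. At most $s-1$ follow it, or we could split right after it. So each group
has at most $2(s-1)$ non-central points.

Since $k\ge2j$, the largest group has at least $n/j\ge4s-2$ points, so its central
piece has at least $s$. This group then has at most $s-1$ non-central points, or
we could split off the central piece. In total, at most $(2j-1)(s-1)$ points are
non-central.

On the other hand, there are only $j$ central pieces, so at least $2j-1$ groups of
$\D$ contain none of them. These groups supply at least $(2j-1)L\ge(2j-1)s$
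non-central points, a contradiction.
\end{proof}

\begin{theorem}\label{thm:greedy}
Algorithm \ref{alg:greedy} is a $(\rho/2,\,1/3)$-approximation.
\end{theorem}
\begin{proof}
The output has $k$ groups of at least $s$ points. Note that $d_2\ge\dots\ge d_k$,
since merging two groups decreases neither \minsp{} nor the smallest size. Let
$3j-1\le k$. Points in different groups of $\B_{j+1}$ were separated by one of the
first $j$ splits, so $\minsp(\B_{j+1})\ge d_{3j-1}$ by Lemma \ref{lem:split}. By
Lemma \ref{lem:lower}, the $j$-th heaviest edge of any spanning tree of $G_{\B_k}$
weighs at least $d_{3j-1}$. Summing over $j$ and using Lemma \ref{lem:upper},
\[
 \spmst(\B_k)\ \ge\sum_{j\ge1:\ 3j-1\le k} d_{3j-1}
 \ \ge\ \frac13\sum_{\ell=2}^k d_\ell\ \ge\ \frac{\OPT}{3}. \qedhere
\]
\end{proof}

As a consequence, both $\epsilon$ and the approximation scheme of \cite{Woe} can be
dispensed with for every $k$.

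\begin{corollary}\label{cor:all}
There is a polynomial-time
$\bigl(\frac\rho2,\max\{\frac13,\frac1{H_{k-1}}\}\bigr)$-approximation.
\end{corollary}
\begin{proof}
We have $H_{10}<3<H_{11}$. For $k\ge12$, use Theorem \ref{thm:greedy}. For
$k\le11$, use Theorem \ref{thm:main} with $\epsilon=0$. In this case
\texttt{MaxMinSched} can be solved exactly by assigning the groups one at a time
and keeping all reachable vectors of $\ell$ sizes, of which there are at most
$(n+1)^{11}$.
\end{proof}

\section{Final Remarks}

The guarantee of Laber and Murtinho needs only two facts about spanning trees: one
can be built by repeatedly joining components, and connecting $\ell$ sets takes
$\ell-1$ edges. Applied to nested clusterings, the same facts give a constant
factor.

The exact scheduling in Corollary \ref{cor:all} has a large exponent, so for small
$k$ that result is mainly of theoretical interest. Like those of \cite{LM}, our
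guarantees relax the size requirement. When $n\ge2kL$, Algorithm \ref{alg:greedy}
has $s=L$ and meets the requirement exactly. We do not know whether a constant
factor is possible without any relaxation when $n<2kL$.

\end{document}
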